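\documentclass[aps,twocolumn]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bea}{\begin{eqnarray}}
\newcommand{\eea}{\end{eqnarray}}
\newcommand{\E}{{\sf E}}

\begin{document}

\title{The Bias of Grassberger's Entropy Estimator from a Single
Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Grassberger's estimator of Shannon entropy rests on the identity
$\E[nG_n]=z\ln z+zE_1(2z)$, where $n$ is a Poisson variable with mean $z$,
$G_n$ is a recursively defined sequence, and $E_1$ is the exponential
integral. We prove it for all $z>0$ directly from the recursion, by
differentiating one power series. The proof needs no gamma or beta functions,
no analytic continuation, no integral representation of $G_n$, and no
auxiliary estimator. The bounds on the bias follow, and the same step gives
the exact bias for binomial sampling.
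\end{abstract}

\maketitle

The entropy of a histogram is on average smaller than that of the
distribution from which it was drawn. No estimator is free of bias for all
distributions \cite{paninski}, but much of the bias can be removed by simple
corrections \cite{miller,grass88}. Grassberger \cite{grass03} proposed to
replace the logarithm of each count $n$ by a number $G_n$. His main result is
an exact formula for the remaining error, Eq.(\ref{main}) below.

His proof has two stages. He first treats the estimator based on the digamma
function $\psi(n)$, by way of R\'enyi entropies, beta integrals, incomplete
gamma functions, and an analytic continuation in the order $q$. He then writes
$G_n-\psi(n)$ as an integral and averages it. Sch\"urmann \cite{schuer04}
proved a binomial version for a family of estimators, by constructing unbiased
estimators for the Taylor polynomials of $p^q$ and differentiating them at
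$q=1$. The shorter account in \cite{grass21} quotes the first stage and
generalizes the second. For binomial counts the first stage now has elementary
proofs. One combines \cite{zhang} with \cite{schuer15}, and another, due to
Mesner \cite{mesner}, is an induction on the sample size following Knuth
\cite{knuth}. To reach Eq.(\ref{main}) from either, one still needs the second
stage and a passage to the Poisson limit. The point of this note is that both
stages can be dropped, because the recursion for $G_n$ already gives the
derivative of the error.

We keep the setting of \cite{grass03}. There are $M$ boxes with probabilities
$p_i$, and the count $n_i$ in box $i$ is Poisson distributed with mean
$z_i=Np_i$. Omitting the index, averages are thus
\be
   \E[u_n]=e^{-z}\sum_{n=0}^\infty u_n {z^n\over n!}\;.
\ee
The entropy and its estimator are
\bea
   H & = & \ln N-{1\over N}\sum_{i=1}^M z_i\ln z_i\;, \label{H}\\
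   \hat H_G & = & \ln N-{1\over N}\sum_{i=1}^M n_iG_{n_i}\;. \label{HG}
\eea
Here and below $0\ln 0=0$, and any term with a factor $n$ is zero at $n=0$.
The sequence starts at $G_1=-\gamma-\ln 2$, where $\gamma$ is Euler's
constant. In going from $n$ to $n+1$ it grows by $2/n$ if $n$ is odd, and does
not change if $n$ is even (Eqs.(28) and (29) of \cite{grass03}). We write this
as
\be
   n\,(G_{n+1}-G_n)=1-(-1)^n,                            \label{rec}
\ee
which holds also for $n=0$.

Consider now, for $z>0$,
\be
   f(z)={\E[nG_n]\over z}
       =e^{-z}\sum_{n=1}^\infty G_n{z^{n-1}\over (n-1)!}\;.
\ee
Since $|G_n|\leq 2n$, the series converges everywhere and can be
differentiated term by term. This replaces $G_n$ by $G_{n+1}$, while the
derivative of $e^{-z}$ contributes $-G_n$. Hence
\bea
   zf'(z) & = & \E[n\,(G_{n+1}-G_n)] \nonumber\\
          & = & \E[1-(-1)^n]\;=\;1-e^{-2z}.              \label{ode}
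\eea
In other words, $f(z)-\ln z$ has the derivative $-e^{-2z}/z$.

It remains to see that $f(z)-\ln z$ vanishes at infinity. Let
$h_k=1+1/2+\ldots+1/k$, so that $h_k=\ln k+\gamma+O(1/k)$ \cite{foot1}. For
$n\geq 2$ and $k=\lfloor n/2\rfloor$, Eq.(\ref{rec}) gives
\be
   G_n=G_1+2h_{2k}-h_k=\ln n+O(1/n).                     \label{asym}
\ee
Thus $nG_n-n\ln n$ is a bounded sequence. Next, $1-1/x\leq\ln x\leq x-1$
implies $n-z\leq n\ln(n/z)\leq n(n-z)/z$ for all $n\geq 0$. Averaging with
$\E[n]=z$ and $\E[n^2]=z^2+z$, we get the familiar bound
\be
   0\leq \E[n\ln n]-z\ln z\leq 1.                        \label{naive}
\ee
So $\E[nG_n]-z\ln z$ is bounded, and after division by $z$ it tends to zero
for $z\to\infty$. Integrating the derivative from $z$ to $\infty$ we therefore
find
\be
   f(z)-\ln z=\int_z^\infty {e^{-2t}\over t}\,dt .       \label{tail}
\ee
With the definition $E_1(x)=\int_x^\infty e^{-t}dt/t$, this reads
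\be
   \E[nG_n]=z\ln z+zE_1(2z)\qquad (z>0).                 \label{main}
\ee
This completes the proof of the main result of \cite{grass03}, Eq.(33) there.

The bounds on the bias $\Delta H_G=\E[\hat H_G]-H$ given in that paper are
now a matter of calculus. Put $g(z)=zE_1(2z)$, extended continuously by
$g(0)=0$. By Eqs.(\ref{H}), (\ref{HG}) and (\ref{main}),
\be
   -\Delta H_G={1\over N}\sum_{i=1}^M g(z_i).            \label{bias}
\ee
Using $1/t<1/z$ in Eq.(\ref{tail}) we see that $0<g(z)<e^{-2z}/2$ for $z>0$.
The bias is thus always negative, and well sampled boxes contribute
exponentially little to it. Furthermore,
\bea
   g'(z)  & = & E_1(2z)-e^{-2z}, \nonumber\\
   g''(z) & = & (2-1/z)\,e^{-2z}.
\eea
Hence $g'$ decreases from $+\infty$ on $(0,1/2]$. On $[1/2,\infty)$ it
increases to the limit $0$, and so is negative there. It has therefore exactly
one zero $z^*$, this zero is below $1/2$, and it is the unique maximum of $g$.
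Numerically $z^*=0.2174\ldots$ and $g(z^*)=z^*e^{-2z^*}=0.1407\ldots$, whence
\be
   0<-\Delta H_G\leq g(z^*)\,{M\over N}=0.1407\ldots\times{M\over N}\;.
\ee
The upper bound is strict except when every $z_i$ equals $z^*$. This is
Eq.(34) of \cite{grass03}, with the case of equality made explicit.

For very low sampling, $\bar z\equiv N/M\leq z^*$, one can say more. We then
have $g'(\bar z)\geq 0$, so the shape of $g'$ found above shows that
$g'\geq g'(\bar z)$ to the left of $\bar z$, and $g'\leq g'(\bar z)$
everywhere to its right. Consequently
$g(z)\leq g(\bar z)+g'(\bar z)(z-\bar z)$ for all $z\geq 0$. The linear terms
cancel when this is inserted in Eq.(\ref{bias}), and we obtain the refined
bound of \cite{grass03},
\be
   -\Delta H_G\leq E_1(2N/M)\qquad (N/M\leq z^*).
\ee

Although the digamma estimator was not needed, the same argument covers it.
The sequence $\psi(n)=h_{n-1}-\gamma$ is also $\ln n+O(1/n)$, and
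$n\,(\psi(n+1)-\psi(n))=1$ for $n\geq 1$. The last member of Eq.(\ref{ode})
becomes $1-e^{-z}$, and we get $\E[n\psi(n)]=z\ln z+zE_1(z)$, which is Eq.(21)
of \cite{grass03}. Binomial counts can be treated in the same way, and there
even Eqs.(\ref{asym}) and (\ref{naive}) are unnecessary \cite{foot2}.

Read backwards, Eq.(\ref{ode}) also explains the choice of $G_n$. Suppose we
want a sequence $\phi(n)$ for which its last member is $1-e^{-(1+a)z}$, with
some $a\geq 0$. Comparing coefficients forces
\be
   n\,(\phi(n+1)-\phi(n))=1-(-a)^n\qquad (n\geq 1).
\ee
These are the increments of Sch\"urmann's family \cite{schuer04,grass21}. They
are all non-negative precisely when $a\leq 1$. Among the monotonic members of
the family the decay is thus fastest for $a=1$, which is Eq.(\ref{rec}). The
initial value $G_1$ is then dictated by Eq.(\ref{asym}).

The tools used above are standard. The first equality in Eq.(\ref{ode})
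combines the forward equation of the Poisson process with the identity
$\E[nu_n]=z\E[u_{n+1}]$ that underlies the Stein--Chen method \cite{chen}.
Such a differentiation is also a classical way to sum $\sum_n h_nz^n/n!$, a
series found in Ramanujan's notebooks \cite{berndt}, and that computation is
the closest model for ours. Related series with alternating harmonic numbers
are evaluated in \cite{nguyen} by means of integral representations. A finite
sum equivalent to Eq.(\ref{rec}) appears in Eq.(10) of \cite{schuer15}. What
we have not seen before is the direct application of this differentiation to
$G_n$, with the constant fixed by the crude bound (\ref{naive}) instead of by
an identity for special functions.

In summary, the exact bias of $\hat H_G$ follows from the recursion for $G_n$,
one differentiation, and the first two moments of the Poisson distribution.
The exponential integral enters only through its definition. The factor 2 in
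its argument, which gives $G_n$ its advantage over $\psi(n)$, comes from the
mean parity of a Poisson count, $\E[(-1)^n]=e^{-2z}$.

\begin{thebibliography}{99}
\bibitem{paninski} L. Paninski, Neural Computation {\bf 15}, 1191 (2003).
\bibitem{miller} G. Miller, in H. Quastler, ed., {\it Information Theory in
   Psychology II-B}, p. 95 (Free Press, Glencoe 1955).
\bibitem{grass88} P. Grassberger, Phys. Lett. A {\bf 128}, 369 (1988).
\bibitem{grass03} P. Grassberger, Entropy estimates from insufficient
   samplings, arXiv:physics/0307138 (2003).
\bibitem{schuer04} T. Sch\"urmann, J. Phys. A {\bf 37}, L295 (2004);
   arXiv:cond-mat/0403192.
\bibitem{grass21} P. Grassberger, On generalized Sch\"urmann entropy
   estimators, arXiv:2111.11175 (2021).
\bibitem{zhang} Z. Zhang, Neural Computation {\bf 24}, 1368 (2012).
\bibitem{schuer15} T. Sch\"urmann, A note on entropy estimation,
   arXiv:1503.05911 (2015).
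\bibitem{mesner} O.C. Mesner, The harmonic entropy estimator: minimax
   optimality and semiparametric efficiency for infinite alphabets,
   arXiv:2505.20153 (2025), Proposition II.2.
\bibitem{knuth} D.E. Knuth, {\it The Art of Computer Programming}, Vol. 1,
   Sec. 1.2.7 (Addison-Wesley, Reading 1997).
\bibitem{foot1} The sequence $h_k-\ln k$ decreases and $h_k-\ln(k+1)$
   increases. Their common limit is by definition $\gamma$, so that
   $0<h_k-\ln k-\gamma<\ln(1+1/k)<1/k$.
\bibitem{foot2} Let $n$ be binomial with parameters $N\geq 1$ and
   $0<p\leq 1$. Put $b_m={N-1\choose m}p^m(1-p)^{N-1-m}$ for $0\leq m<N$, and
   $b_N=0$. Then
   \begin{displaymath}
      f_N(p)\equiv{\E[nG_n]\over Np}=\sum_{m=0}^{N-1}G_{m+1}b_m .
   \end{displaymath}
   Since $p\,db_m/dp=mb_m-(m+1)b_{m+1}$, Eq.(\ref{rec}) gives
   \begin{eqnarray*}
      pf_N'(p) & = & \sum_{m=0}^{N-1}m\,(G_{m+1}-G_m)\,b_m\\
               & = & 1-(1-2p)^{N-1}.
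   \end{eqnarray*}
   The constant of integration is fixed by $f_N(1)=G_N$, so
   \begin{displaymath}
      f_N(p)=G_N+\ln p+\int_p^1(1-2t)^{N-1}\,{dt\over t}\;.
   \end{displaymath}
   If $\ln N$ is replaced by $G_N$ in Eq.(\ref{HG}), as recommended in
   \cite{grass03}, the bias is therefore exactly
   $-\sum_i p_i\int_{p_i}^1(1-2t)^{N-1}dt/t$, summed over the boxes with
   $p_i>0$. This is equivalent to the case $\xi=1/2$ of the theorem in
   \cite{schuer04}.
\bibitem{chen} L.H.Y. Chen, Ann. Probab. {\bf 3}, 534 (1975).
\bibitem{berndt} B.C. Berndt, {\it Ramanujan's Notebooks}, Part I, Chap. 3
   (Springer, New York 1985).
\bibitem{nguyen} V. Nguyen, On some series involving harmonic and
   skew-harmonic numbers, arXiv:2304.11614 (2023).
\end{thebibliography}
\end{document}
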